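\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem*{que*}{Question}
\newtheorem{problem}{Problem}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\stabS}{\mathbb{S}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cone}{\mathcal{C}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Converse Passivity Theory for Repeated Port Interconnection of Active Multi-port Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Strictly passive multi-ports can be joined in series or in parallel at their ports any number of times without losing stability. This paper asks which families of active multi-ports share this property. A compact family of lumped linear $n$-ports is called safe if, for one fixed component tolerance, every network built from copies of its members by repeated port connections, with either polarity, is stable. For reciprocal families we prove that safety is equivalent to strict passivity after a frequency dependent scaling of each port, common to the whole family. The same holds for a single two-port, reciprocal or not, and there the test is scalar. For general non-reciprocal families the equivalence is false. We construct three active $44$-ports which form a safe family although no port scaling makes them simultaneously passive. Their stability is proved by a non-quadratic substitute for Tellegen's theorem.
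\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{wo} stable active networks may oscillate when their ports are joined. Bakshi, Sule and Shojaei Baghini \cite{bsb} studied the connection in which each port of one network is put in series or in parallel with the corresponding port of another. They parametrized the compensators for which this connection is stable throughout a neighbourhood of a given network. Their starting point is a contrast with passive synthesis, where no such theory is needed because connecting passive networks produces passive networks.

The result of a port connection is again an $n$-port, so the operation can be repeated, with a fresh choice of series and parallel ports at each step. A designer who works in this way would like a stock of active components that can be combined as freely as resistors. This leads to the following question.

\begin{que*}\emph{Suppose that every network obtained from a given family of active $n$-ports by repeated port connections is stable, and stays so under small errors in the components. Must the family be a passive one in disguise?}
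\end{que*}

\subsection{The converse problem for network interconnection}
One disguise is evident. Kirchhoff's laws at port $k$ are unchanged if all voltages at that port are multiplied by one function of frequency and all currents by another. Bruton's transformation \cite{bruton} is the familiar example. A family which becomes strictly passive under such a conversion is safe to interconnect (Theorem~\ref{thm:suff}). We show that the answer to the converse question depends on reciprocity.
\begin{enumerate}
\item For reciprocal families, with any number of ports, there is no other possibility (Theorem~\ref{thm:recip}). This is also true of a single two-port (Corollary~\ref{cor:two}).
\item There is a family of three $44$-ports which is safe and is not passive under any conversion (Theorem~\ref{thm:example}).
\end{enumerate}
In both statements the leads of a port may be reversed before it is connected, and the tolerance does not depend on the number of components.

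The port connection itself is the hybrid addition of Duffin and Trapp \cite{dt}, and the stability of a single connection is treated in \cite{dg,bsb}. Converse passivity theorems \cite{ch,kvds} deduce passivity from stability against \emph{all} passive environments. Here no test environment is available, and the components meet only one another. Multipliers are known to be necessary for a loop of two blocks which is stable under all scalings or congruences \cite{ringh}, and when many copies of a system may be coupled by arbitrary operators \cite{bfkt}. They are in current use as sufficient certificates for large networks \cite{gorb}.

The closest results concern two special cases. For $n=1$ the converse is essentially the robust strict positive realness theorem of Anderson, Dasgupta, Khargonekar, Kraus and Mansour \cite{adkkm}. For constant real matrices, that is for resistive networks, the corresponding algebraic fact is Kraaijevanger's description of diagonal stability by Hadamard products \cite{kraa}, extended to several matrices in \cite{gx}. In neither case do the port currents have relative phases. Series and parallel connections can change the relative sizes and signs of these currents, but offer no direct way of shifting their phases. We overcome this in the reciprocal case by a fixed point argument, and show that it is a true obstruction in general. To our knowledge neither result has appeared before.

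\subsection{Background and notation}
Let $\HH$ be the closed right half plane together with $\infty$. As in \cite{bsb,vids}, $\stabS$ is the algebra of real rational functions without poles in $\HH$, and $M(\stabS)$ denotes matrices over it, with the norm $\|Z\|_\infty=\max_{s\in\HH}\|Z(s)\|$. A unit is an invertible element of $\stabS$. We write $\jj$ for the imaginary unit and $\He A=(A+A^*)/2$. A matrix $Z\in M(\stabS)$ is \emph{strictly passive} if $\He Z(s)\succ0$ for all $s\in\HH$. By the minimum principle it suffices to check this on the imaginary axis and at $\infty$.

A \emph{module} is an $n$-port without unstable hidden modes whose impedance matrix $Z$ lies in $M(\stabS)$. Any other $n$-port is of no interest here, since it already fails to be stable when driven by current sources. For modules the coprime factor neighbourhoods of \cite{bsb} give the topology of $\|\cdot\|_\infty$. A module is \emph{reciprocal} if $Z=Z^T$. A \emph{family} is a nonempty compact set of modules with the same $n$, for instance a finite set.

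We shall use the following interpolation fact. For $0<\omega<\infty$ and $\lambda\in\CC$ there is $e\in\stabS$ with
\begin{equation}\label{allpass}
e(\jj\omega)=\lambda,\qquad \|e\|_\infty=|\lambda|.
\end{equation}
One takes $e=\lambda$ if $\lambda$ is real, and otherwise $e=\pm|\lambda|(a-s)/(a+s)$ with a suitable $a>0$.

Section~\ref{sec:def} defines the problem and gives a general stability lemma. Section~\ref{sec:recip} solves the problem for reciprocal networks. Section~\ref{sec:ex} constructs the non-reciprocal example, and Section~\ref{sec:conc} concludes.

\section{Stability under repeated port interconnection}\label{sec:def}

\subsection{Assemblies and safe families}
Let two $n$-ports have port variables $(v',i')$ and $(v'',i'')$, and let $J\subset\{1,\dots,n\}$. Their \emph{connection of type $J$} is the $n$-port defined by
\begin{equation}\label{conn}
\begin{array}{lll}
v_k=v_k'+v_k'', & i_k=i_k'=i_k'' & (k\in J,\ \mbox{series}),\\
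i_k=i_k'+i_k'', & v_k=v_k'=v_k'' & (k\notin J,\ \mbox{parallel}).
\end{array}
\end{equation}
As in \cite{bsb}, ports are assumed to remain ports when connected. \emph{Reversal} of port $k$ replaces $(v_k,i_k)$ by $(-v_k,-i_k)$. An \emph{assembly} is an $n$-port obtained from finitely many modules by successive connections and reversals.

Let $T_J$ be the hybrid matrix from sources to responses when the ports in $J$ are fed by voltages and the others by currents. The inverses of these matrices add under a connection of type $J$. We call an assembly \emph{stable} if it is bounded source bounded response stable for each choice of sources, that is, if every $T_J$ exists and lies in $M(\stabS)$.

\begin{problem}[Safe families]
\emph{Find the families $\F$ for which there is $\eps>0$ such that every assembly is stable whose modules each lie within distance $\eps$ of $\F$. Such a family is called} safe\emph{, with tolerance $\eps$.}
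\end{problem}

We say that $\F$ is \emph{passive up to conversion} if there are diagonal matrices $P,Q$, with units on the diagonal, such that $PZQ$ is strictly passive for every $Z\in\F$. A \emph{multiplier} for a set of constant matrices is a complex diagonal matrix $M$ with $\He(MA)\succ0$ for every $A$ in the set. The two notions are linked by the identity
\begin{equation}\label{congr}
\He(PZQ)=Q^*\,\He(MZ)\,Q,\qquad M=(Q^*)^{-1}P .
\end{equation}

\subsection{Conserved quantities}
To the port variables $v,i\in\CC^n$ at a complex frequency we attach the vector
\[
x(v,i)=(w,u)\in\CC^n\times\CC^n,\qquad w_k=v_k\overline{i_k},\quad u_k=v_ki_k .
\]
It lies in the cone
\[
\cone=\{(w,u):|w_k|=|u_k|\mbox{ for all }k\}.
\]
By (\ref{conn}) this vector is additive under every connection, and it is unchanged by reversals. This is Tellegen's theorem, port by port. We shall also use the fact that \emph{every partial sum} formed while building an assembly lies in $\cone$. Call a function $G:\cone\to\RR$ \emph{admissible} if $G(0)=0$ and
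\[
G(x+x')\le G(x)+G(x')\quad\mbox{whenever }x,\ x',\ x+x'\in\cone .
\]

\begin{lem}\label{lem:cert}\emph{
Let a set of modules be given. Suppose that for each $s\in\HH$ there is an admissible $G_s$ such that $G_s(x(Z(s)i,i))<0$ for every module $Z$ of the set and every $i\neq0$. Then every assembly of these modules is stable. Moreover the voltages and currents of all its modules depend stably on the sources.}
\end{lem}

\begin{proof}
An assembly of $N$ modules has $2nN$ module variables. The modules impose $nN$ equations, the $N-1$ connections impose $n$ each, and the sources impose $n$. This is a square system with coefficients in $\stabS$. Consider a solution at $s\in\HH$ with the sources set to zero. At each outer port $v_k=0$ or $i_k=0$, so the vector $x$ of the whole assembly is zero. Applying admissibility at each connection gives
\[
0=G_s(0)\le\sum_{\rm modules}G_s(x(Z(s)i,i)).
\]
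Hence all module currents vanish, and so do the voltages. The determinant of the system thus has no zero in $\HH$, and is a unit.
\end{proof}

The classical sufficient condition is the case of linear $G_s$.

\begin{thm}\label{thm:suff}\emph{
A family which is passive up to conversion is safe.}
\end{thm}

\begin{proof}
By compactness of $\F$ and $\HH$, the matrix $PZQ$ is strictly passive for all $Z$ within some distance $\eps$ of $\F$. Let $m_k$ be the diagonal entries of $M$ in (\ref{congr}) at the point $s$. Apply Lemma~\ref{lem:cert} with $G_s(w,u)=-\re\sum_k m_kw_k$.
\end{proof}

For example, the one-port $(s+1)^2/(s+10)^2$ has negative resistance on a band of frequencies. Together with the unit resistor it forms a safe family, as is seen by taking $P=(s+10)/(s+1)$ and $Q=1$.

\section{Multi-port converse for reciprocal networks}\label{sec:recip}

\subsection{Scaled sums}
The first lemma does not need reciprocity.

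\begin{lem}\label{lem:sums}\emph{
Let $\F$ be safe. Then the diagonal entries of each $Z\in\F$ are units. Further, let $\omega\in[0,\infty]$, let $Z_1,\dots,Z_N\in\F$, and let $D_1,\dots,D_N$ be real diagonal matrices with $\sum_rD_r^2$ invertible. Then $\sum_rD_rZ_r(\jj\omega)D_r$ is invertible.}
\end{lem}

\begin{proof}
The first claim holds because $1/z_{kk}$ is an entry of $T_{\{k\}}$.

Let $\eps$ be a tolerance, and let $Z$ be the impedance of an assembly of modules within this tolerance. Join $d$ copies of it in series at port $k$ and in parallel at the other ports. This divides $T_{\{k\}}$ by $d$, so the new impedance is $DZD/d$, where $D$ is the identity with its $k$-th entry replaced by $d$. Joining $d$ such networks in series at all ports gives $DZD$. Repeating this and using reversals, we obtain $DZD$ for every diagonal $D$ with nonzero integer entries. Sums of such impedances are obtained by series connection.

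Now suppose that the matrix
\[
\Big(\sum_rD_r^2\Big)^{-1}\sum_rD_rZ_r(\jj\omega)D_r
\]
is singular. Move $\omega$ slightly so that $0<\omega<\infty$, and move the diagonal entries of the $D_r$ slightly so that they are nonzero rationals. The matrix still has an eigenvalue $\lambda$ with $|\lambda|<\eps$. It is unchanged if we clear the denominators of all $D_r$ by a common factor. Choose $e$ as in (\ref{allpass}). Then $\sum_rD_r(Z_r-eI)D_r$ is the impedance of an assembly within the tolerance, and it is singular at $\jj\omega$. Its admittance is not in $M(\stabS)$, which is a contradiction.
\end{proof}

\subsection{Multipliers at a single frequency}
If Lemma~\ref{lem:sums} were available for complex $D_r$, with $D_r^*$ on the left, a separating hyperplane would give a multiplier at once. With real $D_r$, separation controls only those current vectors whose phases are prescribed up to sign. The next lemma shows that for symmetric matrices one pattern of phases is enough, provided that it matches the phases of the multiplier. For a matrix, $\re$ is taken entrywise.

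\begin{lem}\label{lem:phase}\emph{
Let $A=A^T$ and $M=RU^2$, where $R$ is positive diagonal and $U$ is unitary diagonal. Suppose that $\re(y^*MAy)>0$ for all nonzero $y\in U\RR^n$. Then $\re(UAU)\succ0$. The latter condition is equivalent to $\He(U^2A)\succ0$.}
\end{lem}

\begin{proof}
The matrix $S=\re(UAU)$ is real symmetric. For real $b$ and $y=Ub$ we have $\re(y^*MAy)=b^TRSb$. If $Sb=\lambda b$ with $b\ne0$, this equals $\lambda\,b^TRb$, so $\lambda>0$. Finally, $UAU$ is symmetric, so $S=\He(UAU)=U^*\He(U^2A)U$.
\end{proof}

\begin{lem}\label{lem:fixed}\emph{
Let $\mathcal{A}$ be a nonempty compact set of complex symmetric matrices. Suppose that $\sum_rD_rA_rD_r$ is invertible whenever $A_r\in\mathcal{A}$ and the $D_r$ are real diagonal with $\sum_rD_r^2$ invertible. Then there is a unitary diagonal $U$ with $\re(UAU)\succ0$ for all $A\in\mathcal{A}$.}
\end{lem}

\begin{proof}
For $\phi\in\RR^n$ put $U_\phi=\diag(e^{\jj\phi_k})$. Let $W_\phi\subset\CC^n$ be the compact set of vectors
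\[
\big(\overline{y_k}\,(Ay)_k\big)_{k=1}^n=U_\phi^*\diag(b)\,A\,\diag(b)\,U_\phi\mathbf{1},\qquad y=U_\phi b,
\]
where $A\in\mathcal{A}$, $b$ is a real unit vector, and $\mathbf{1}$ is the vector of ones.

We claim that $0$ is not in the convex hull of $W_\phi$. Otherwise $(\sum_rD_rA_rD_r)U_\phi\mathbf{1}=0$ for some real diagonal $D_r$, not all zero. Let $D_0$ be the coordinate projection on those ports at which every $D_r$ vanishes. Then $D_0A_1D_0+\sum_rD_rA_rD_r$ annihilates the nonzero vector $(I-D_0)U_\phi\mathbf{1}$, contrary to the hypothesis.

By separation there is therefore a complex diagonal $M$ with
\begin{equation}\label{sep}
\re(y^*MAy)>0\qquad\mbox{for all }A\in\mathcal{A},\quad 0\ne y\in U_\phi\RR^n .
\end{equation}
This condition is convex in $M$ and open in $\phi$. A partition of unity gives a continuous choice $M(\phi)=\diag(m_k(\phi))$ on $\RR^n$.

Fix $A=(a_{kl})\in\mathcal{A}$. Taking $y$ along the $k$-th axis in (\ref{sep}) gives $\re(m_k(\phi)a_{kk})>0$. So $m_k(\phi)$ stays in a fixed open half plane, and has a continuous argument $\vartheta_k(\phi)$ with values in a bounded interval. By Brouwer's theorem the bounded continuous map $\phi\mapsto\vartheta(\phi)/2$ has a fixed point. At this point $M(\phi)=RU_\phi^2$ with $R$ positive diagonal. Lemma~\ref{lem:phase} and (\ref{sep}) complete the proof.
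\end{proof}

\subsection{Structure of safe families}
The passage from single frequencies to rational conversions follows the scalar construction of \cite{adkkm}.

\begin{lem}\label{lem:global}\emph{
Suppose that the members of a family $\F$ have units on the diagonal, and that $\{Z(\jj\omega):Z\in\F\}$ has a multiplier for each $\omega\in[0,\infty]$. Then $\F$ is passive up to conversion. If $\F$ is reciprocal, one can take $P=\Sigma Q$, where $\Sigma$ is constant diagonal with entries $\pm1$.}
\end{lem}

\begin{proof}
Conjugation supplies multipliers at negative frequencies. The multipliers at a given frequency form a convex set, and each of them works at nearby frequencies. A partition of unity gives a continuous multiplier $M(\omega)$ on the circle $\RR\cup\{\infty\}$. Averaging with $\overline{M(-\omega)}$, we may assume that $M(-\omega)=\overline{M(\omega)}$. By compactness, every diagonal function uniformly close to $M$ is also a multiplier.

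For $Z\in\F$ the product $m_kz_{kk}$ has positive real part on the circle. Since $z_{kk}$ is a unit, $m_k$ has winding number zero. Let $\Sigma_{kk}$ be the sign of the real number $m_k(0)$. Then $m_k=\Sigma_{kk}\exp f_k$, with $f_k$ continuous and $f_k(-\omega)=\overline{f_k(\omega)}$.

In the variable $z=(1-s)/(1+s)$ the function $f_k$ has real Fourier coefficients. By Fej\'er's theorem it is a uniform limit of functions $p_k(z)-\overline{q_k(z)}$, with $p_k,q_k$ real polynomials. Take such an approximation. Let $P_{kk}$ be $\Sigma_{kk}$ times a Taylor polynomial of $\exp p_k(z)$, and let $Q_{kk}$ be a Taylor polynomial of $\exp q_k(z)$. For large degree these have no zeros in $|z|\le1$, so they are units, and $(Q^*)^{-1}P$ is uniformly close to $M$. By (\ref{congr}) each $PZQ$ is strictly passive.

If $\F$ is reciprocal, Lemma~\ref{lem:phase} allows us to replace each $m_k$ by $m_k/|m_k|$. Then $f_k$ is purely imaginary, and we may drop the real part of its approximation. This replaces both $p_k$ and $q_k$ by $(p_k+q_k)/2$, and gives $P=\Sigma Q$.
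\end{proof}

\begin{thm}\label{thm:recip}\emph{
For a family $\F$ of reciprocal $n$-ports the following are equivalent.
\begin{enumerate}
\item $\F$ is safe.
\item The members of $\F$ have units on the diagonal, and for each $\omega\in[0,\infty]$ there is a unitary diagonal $U$ with $\re(UZ(\jj\omega)U)\succ0$ for all $Z\in\F$.
\item There are a diagonal matrix $Q$ of units and a constant diagonal matrix $\Sigma$ of signs such that $\Sigma QZQ$ is strictly passive for all $Z\in\F$.
\end{enumerate}}
\end{thm}

\begin{proof}
Lemmas~\ref{lem:sums} and~\ref{lem:fixed} show that 1) implies 2). Under 2) the matrix $U^2$ is a multiplier, so Lemma~\ref{lem:global} gives 3). Theorem~\ref{thm:suff} shows that 3) implies 1).
\end{proof}

\begin{remark}
The necessity proof uses only the reciprocal perturbations $Z-eI$, and only stability at the outer ports. These already force stability of all internal variables, under all sufficiently small perturbations. For a finite family, the search for a multiplier at each frequency is a linear matrix inequality in $2n$ real unknowns.
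\end{remark}

\begin{cor}\label{cor:two}\emph{
Let $Z$ be a two-port module, not necessarily reciprocal. Then $\{Z\}$ is safe iff it is passive up to conversion. This holds iff $z_{11},z_{22}$ are units and
\[
\kappa(\omega)=\frac{z_{12}z_{21}}{z_{11}z_{22}}(\jj\omega)\notin[1,\infty)\qquad\mbox{for all }\omega\in[0,\infty].
\]}
\end{cor}

\begin{proof}
Let $\{Z\}$ be safe. Apply Lemma~\ref{lem:sums} with $D_1=\diag(1,\rho)$ and $D_2=\diag(0,\sqrt{1-\rho^2})$, where $0<\rho\le1$. The determinant of the sum is $z_{11}z_{22}(1-\rho^2\kappa)$, so the stated condition holds.

Conversely, assume this condition. The existence of a multiplier for $Z(\jj\omega)$ is unaffected by invertible diagonal factors on either side. If $\kappa=0$, such factors bring the matrix arbitrarily close to $I$. Otherwise they bring it to the symmetric matrix with diagonal entries $1$ and off-diagonal entries $\sqrt\kappa$. This matrix is normal, and the segment between its eigenvalues $1\pm\sqrt\kappa$ misses $0$. So it has a scalar multiplier. Lemma~\ref{lem:global} and Theorem~\ref{thm:suff} finish the proof.
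\end{proof}

\section{Non-reciprocal multi-port network example}\label{sec:ex}
We now show that reciprocity cannot be omitted from the converse.

\begin{thm}\label{thm:example}\emph{
There is a safe family $\{Z_1,Z_2,Z_3\}$ of active $44$-ports such that the only diagonal matrix $M$ with $\He(MZ_l(\jj))\succeq0$ for $l=1,2,3$ is $M=0$. In particular, no conversion makes the three networks simultaneously passive, even in the non-strict sense.}
\end{thm}

We start from three passive networks, each with one lossless mode at $s=\jj$. The complex powers of these modes add up to zero at every port, which excludes a multiplier. Their phases are chosen so that no sequence of connections can bring about this cancellation. We prove this by constructing an admissible function that is negative on all three modes, and then add a little negative resistance.

\subsection{The three modes}
Index the $n=44$ ports by pairs $(\tau,r)$, with $\tau\in\{1,2\}$ and $1\le r\le22$. The ports with a given $\tau$ form a \emph{group}. Vectors in $\CC^n$ are regarded as functions of the port and are multiplied pointwise. With $t=e^{\jj\pi r/22}$, define
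\[
(\xi_1,\xi_2,\xi_3)=(1,\,t^2,\,t^5),\qquad(\mu_1,\mu_2,\mu_3)=(1,\,\jj\tau,\,-1-\jj\tau).
\]
Thus $\mu_1+\mu_2+\mu_3=0$. The $19$ monomials $\xi_1^{e_1}\xi_2^{e_2}\xi_3^{e_3}$ with integer exponents, $\sum e_l=0$ and $\sum|e_l|\le4$ are the distinct powers $t^e$ with $|e|\le10$, $e\ne\pm9$. Hence we may \emph{compare coefficients}: a linear combination of these monomials which vanishes at $21$ ports of one group has all its coefficients zero. In particular, if $|\sum_l\gamma_l\xi_l|$ is constant on $21$ ports of a group, then at most one of the constants $\gamma_l$ is nonzero.

Regard $E=\CC^n\times\CC^n$ as a real Euclidean space. The modes will be represented by the three circles in $\cone$ formed by the points
\[
a_l(\zeta)=(\mu_l,\ \zeta\mu_l\xi_l),\qquad l=1,2,3,\quad|\zeta|=1 .
\]
Let $\Gamma$ be the union of these circles. Its real span is
\[
V=\Big\{\Big(b_1\mu_1+b_2\mu_2,\ \sum_l\alpha_l\mu_l\xi_l\Big):b_1,b_2\in\RR,\ \alpha_l\in\CC\Big\}.
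\]
The cone $\cone$ is defined by $B(x,x)=0$, where $B$ is the $\RR^n$-valued symmetric bilinear map
\[
B\big((w,u),(w',u')\big)=\re\big(w\overline{w'}-u\overline{u'}\big).
\]

\begin{lem}\label{lem:K}\emph{
The set $(\cone\cap V)\setminus\{0\}$ has eight connected components, each of the form
\[
\{\rho(w_0,\zeta u_0):\rho>0,\ |\zeta|=1\}.
\]
Three of them consist of the positive multiples of points of $\Gamma$. The set $\cone\cap V$ contains no two-dimensional subspace.}
\end{lem}

\begin{proof}
Let $(w,u)\in\cone\cap V$. Since $|u|=|w|$ is constant on each group, $u=\alpha\mu_l\xi_l$ for a single $l$. Then $b_1^2+\tau^2b_2^2=|\alpha|^2|\mu_l|^2$ for $\tau=1,2$. This gives $b_2=0$ if $l=1$, $b_1=0$ if $l=2$, and $|b_1|=|b_2|$ if $l=3$. So $(w,u)$ is a real multiple of some $a_l(\zeta)$ or of $(\overline{\mu_3},\zeta\mu_3\xi_3)$. The eight components are distinguished by the ray on which $w$ lies. Opposite points belong to different components, which proves the last claim.
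\end{proof}

For $c\in E$ let
\[
\mathcal{L}(c)=\{a\in\Gamma:\ x+\RR a\subset\cone\mbox{ for some }x\in c+V\}.
\]
The convex hull of $\Gamma$ contains $0$. The next lemma says that the directions available in any one coset other than $V$ cannot be balanced in this way.

\begin{lem}\label{lem:lines}\emph{
If $c\notin V$, then $0$ is not in the convex hull of $\mathcal{L}(c)$.}
\end{lem}

\begin{proof}
Suppose that a convex combination of points of $\mathcal{L}(c)$ vanishes. Its $w$-part shows that each of the three circles carries weight $1/3$. Its $u$-part shows that on each circle the weighted mean of $\zeta$ is zero. Write $c=(f,h)$. We shall deduce that $c\in V$.

In the first two steps we work on one group, so that the $\mu_l$ are constants. Let $H_l$ be the real space of functions $\re(\overline{\xi_l}\sum_m\gamma_m\xi_m)$ with $\gamma_m\in\CC$. It contains the real constants, and it contains $B(y,a_l(\zeta))$ for every $y\in V$. If $x+\RR a\subset\cone$ then $B(x,a)=0$. Hence $B(c,a_l(\zeta))\in H_l$ whenever $a_l(\zeta)\in\mathcal{L}(c)$. Taking the weighted mean over $\zeta$, and then subtracting one term, we get
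\begin{equation}\label{H}
\re(f\overline{\mu_l})\in H_l,\qquad\re(h\overline{\eta_l})\in H_l\qquad(l=1,2,3),
\end{equation}
where $\eta_l$ is $\xi_l$ times a constant of modulus one.

\emph{Step 1: the function $h$.} Any three complex numbers satisfy $\sum_{\rm cyc}\im(\eta_2\overline{\eta_3})\eta_1=0$, the sum being over cyclic permutations of the indices. Therefore
\begin{equation}\label{cyc}
\sum_{\rm cyc}\im(\eta_2\overline{\eta_3})\,\re(h\overline{\eta_1})=0 .
\end{equation}
By (\ref{H}) we can write $\re(h\overline{\eta_l})=\re(\overline{\eta_l}\sum_m\gamma_{lm}\eta_m)$. The coefficient of $\eta_2^2\overline{\eta_1}\,\overline{\eta_3}$ in (\ref{cyc}) is $(\gamma_{12}-\gamma_{32})/4\jj$. By this and its cyclic analogues, $\gamma_{lm}$ has the same value $\gamma_m$ for both $l\ne m$.

Put $h_0=h-\sum_m\gamma_m\eta_m$. Then each $\re(h_0\overline{\eta_l})$ is constant. Identity (\ref{cyc}) holds for $h_0$ as well, and comparing coefficients shows that the three constants are zero. So $h_0$ vanishes at every port where $\eta_1,\eta_2,\eta_3$ are not all real multiples of one another. Call such ports \emph{regular}. At a port which is not regular the values of $t^4$ and $t^{10}$, and hence of $t^2$, are prescribed. There is at most one such port in the group. We have shown that $h$ is a linear combination of the $\xi_m$ on the regular ports, of which there are at least $21$.

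\emph{Step 2: the function $f$.} Since $\mu_1,\mu_2$ are independent over $\RR$, (\ref{H}) gives
\[
f=f_0+\sum_{l\ne m}f_{lm}\xi_l\overline{\xi_m}
\]
on the whole group, with constant coefficients. Functions in $H_3$ have no term in $\xi_1\overline{\xi_2}$. Thus $f_{12}\overline{\mu_3}+\overline{f_{21}}\mu_3=0$, and $|f_{12}|=|f_{21}|$. The coset $c+V$ meets $\cone$, so on the regular ports $|f+\beta|^2=|\sum_m\beta_m\xi_m|^2$ for some constants $\beta,\beta_m$. The coefficient of $(\xi_1\overline{\xi_2})^2$ gives $f_{12}\overline{f_{21}}=0$. Hence $f_{12}=f_{21}=0$. The other pairs are treated alike, so $f$ is constant on the whole group.

\emph{Step 3: comparison of the groups.} On the regular ports of group $\tau$ write $h=\sum_m\alpha_{\tau m}\mu_m\xi_m$. For each $l$ choose a line $x_l+\RR a_l(\zeta_l)\subset\cone$ with $x_l\in c+V$. At every point of this line $w$ is constant on each group. So on the regular ports of a group $u$ involves only one $\xi_m$. Far along the line this must be $\xi_l$. The other two coefficients do not vary along the line, and hence are zero. As $x_l-c\in V$, this gives $\alpha_{1m}=\alpha_{2m}$ for $m\ne l$, and so for all $m$.

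Consequently the $u$-part of $x_l$ equals $\beta_l\mu_l\xi_l$ on the regular ports of both groups, with one constant $\beta_l$. Slide $x_l$ along its line until $\beta_l=\jj\lambda_l\zeta_l$ with $\lambda_l$ real. Its $w$-part $w^{(l)}$ then satisfies $|w^{(l)}/\mu_l+\theta|=|\jj\lambda_l+\theta|$ for all real $\theta$. Hence
\[
w^{(l)}=\pm\jj\lambda_l\mu_l ,
\]
with a sign that may depend on the group. This holds at all ports, since $w^{(l)}$ is constant on each group.

Finally $x_1-x_2\in V$, so $w^{(1)}-w^{(2)}=b_1\mu_1+b_2\mu_2$ with $b_1,b_2$ real. Thus $(\pm\jj\lambda_1-b_1)\mu_1=(b_2\pm\jj\lambda_2)\mu_2$, and
\[
\lambda_1^2+b_1^2=\tau^2(\lambda_2^2+b_2^2)\qquad\mbox{for }\tau=1,2 .
\]
This forces $\lambda_1=0$, so $w^{(1)}=0$. Since $x_1\in\cone$ we get $x_1=0$, and $c\in V$.
\end{proof}

\subsection{A non-quadratic certificate}
The last step of the next proof adds a small strictly convex term and a large penalty for leaving a subspace. This device is taken from \v{S}ver\'ak's separation of rank-one convexity from quasiconvexity \cite{sverak}. Below, \emph{homogeneous} means positively homogeneous of degree one, and $x^\perp$ is the orthogonal projection of $x$ on $V^\perp$.

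\begin{lem}\label{lem:G}\emph{
There is a continuous homogeneous function $G$ on $E$ which is admissible on $\cone$ and negative on $\Gamma$.}
\end{lem}

\begin{proof}
By a \emph{plane} we mean a two-dimensional real subspace contained in $\cone$. If $x,x',x+x'\in\cone$ then $B(x,x')=0$, so the span of $x,x'$ lies in $\cone$. If this span is a line, it lies in a plane of the form $\CC x''$. It therefore suffices to make $G$ convex on every plane.

Call a plane $\Pi$ \emph{special} if $\Pi\cap V\ne\{0\}$. By Lemma~\ref{lem:K} this intersection is then a line. The special planes form a compact set, so there is $C_0$ with
\begin{equation}\label{trans}
\operatorname{dist}(x,\Pi\cap V)\le C_0|x^\perp|\qquad(x\in\Pi,\ \Pi\mbox{ special}).
\end{equation}

\emph{Step 1: a function away from $V$.} Let $c$ range over the unit sphere of $V^\perp$. In the definition of $\mathcal{L}(c)$ we may take $x$ orthogonal to $a$, and then $|x|\le C_0$ by (\ref{trans}). So the relation $a\in\mathcal{L}(c)$ is closed in $(c,a)$. By Lemma~\ref{lem:lines}, for each $c$ there is a real linear functional $\ell$ with $\ell(a)<-2|a|$ on $\mathcal{L}(c)$. By closedness the same $\ell$ serves for all nearby $c$. A smooth partition of unity gives functionals $\ell_c$, depending smoothly on $c$, with this property. Put
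\[
L=\max_c\|\ell_c\|,\qquad g_0(x)=\ell_{x^\perp/|x^\perp|}(x)\quad(x\notin V).
\]
The function $g_0$ is smooth and homogeneous. On a special plane $\Pi$ it is linear on each of the two half planes forming $\Pi\setminus V$.

\emph{Step 2: a function near $V$.} On each component in Lemma~\ref{lem:K} the norm $|x|$ is the restriction of a linear functional. Hence there is a homogeneous function $\psi$, smooth off $0$ and linear in a conic neighbourhood of each component, with
\[
\psi(x)=-|x|\ \mbox{ on the three components meeting }\Gamma,\qquad\psi(x)=(L+1)|x|\ \mbox{ on the other five.}
\]
Let $\Pi$ be special, and let $b\in\Pi\cap V$ and $c\in\{x^\perp:x\in\Pi\}$ be unit vectors. Then $\psi(b)\ge\ell_c(b)+1$. Indeed, either $b$ is a positive multiple of a point of $\mathcal{L}(c)$, or $\psi(b)=L+1$. By (\ref{trans}) and uniform continuity there is $\rho>0$ with the following property. If a unit vector $x$ lies in a special plane and $|x^\perp|\le\rho$, then $\psi$ is linear near $x$, and
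\begin{equation}\label{gap}
\psi(x)\ge g_0(x)+\tfrac12\qquad\mbox{provided }x\notin V .
\end{equation}

\emph{Step 3: gluing.} Put $L_1=L+1+\max_{|x|=1}|\psi(x)|$ and $R=L_1/\rho$. Choose a smooth function $\chi:E\setminus\{0\}\to[0,1]$, constant on rays, which vanishes near $V\setminus\{0\}$ and equals $1$ where $|x^\perp|\ge|x|/(4R)$. Then
\[
g_1=\chi g_0-(1-\chi)L_1|x|
\]
is homogeneous and smooth off $0$, and $g_1\le g_0$ off $V$. For a constant $C\ge0$ define
\[
G(x)=\max\{g_1(x)+R|x^\perp|,\ \psi(x)\}+\tfrac12|x|+C|x^\perp| .
\]
For $a\in\Gamma$ this gives $G(a)=-|a|/2<0$.

Call $g_1$ or $\psi$ \emph{active} at $x$ if its term attains the maximum. Let $x$ be a unit vector in a special plane $\Pi$. If $|x^\perp|\le1/(3R)$, then $g_1(x)\le\psi(x)-\frac12$, by (\ref{gap}) or, on $V$, by the choice of $L_1$. So $g_1$ is not active there. If $|x^\perp|\ge\rho$, then $g_1(x)+R|x^\perp|\ge L_1-L>\psi(x)$, so $\psi$ is not active. Hence $g_1$ is active only where it coincides locally with $g_0$, and $\psi$ only where it is locally linear. In either case, every function active at $x$ is linear on $\Pi$ near $x$.

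\emph{Step 4: all planes.} Consider the compact set of pairs $(\Pi,x)$, where $\Pi$ is a plane and $x\in\Pi$ is a unit vector. For a homogeneous function $g$ which is smooth near $x$, let $g''(\Pi,x)$ be its second derivative at $x$ along a unit vector of $\Pi$ orthogonal to $x$. This is continuous in the pair. If it is positive, then $g$ is convex on $\Pi$ near $x$. For $g=|x|$ it equals $1$.

Let $O$ be the set of pairs at which every active $g\in\{g_1,\psi\}$ satisfies $g''+\frac12>0$. This set is open, because a function which is not active at a point is not active nearby. By Step~3 it contains all pairs with $\Pi$ special. Since $|x^\perp|$ is convex, at a pair in $O$ the function $G$ is locally a maximum of convex functions on $\Pi$, whatever the value of $C$.

The complement of $O$ is compact and involves only planes which are not special. On such a plane $|x^\perp|$ is a Euclidean norm, so its second derivative is positive. By compactness it has a positive lower bound on the complement of $O$, while $g_1''$ and $\psi''$ are bounded. For large $C$, therefore, $G$ is convex on $\Pi$ near $x$ at these pairs too. Thus $G$ is locally convex on every plane minus the origin. By continuity it is convex on every plane.
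\end{proof}

\subsection{Realization of the modules}
\begin{proof}[Proof of Theorem~\ref{thm:example}]
Let $\sigma$ be the function $(-1)^r$ of the port. Choose $p_l\in\CC^n$ with $p_l^2=\xi_l$ pointwise, and put $q_l=\sigma\mu_lp_l$. Then $p_l^*p_l=n$, and $p_l^*q_l=0$ because $\sigma$ sums to zero on each group. Define the constant matrices
\[
A_l=I-\frac1n\,p_lp_l^*+\frac1n\,(q_lp_l^*-p_lq_l^*).
\]
We have $A_lp_l=q_l$, and $\He A_l=I-p_lp_l^*/n$ is positive semidefinite with kernel $\CC p_l$. For a current $i=\lambda p_l\ne0$ in this kernel,
\[
\sigma\,x(A_li,i)=|\lambda|^2a_l(\lambda/\overline\lambda),
\]
where $\sigma$ multiplies both $w$ and $u$.

\emph{The certificate.} Multiplication by $\sigma$ is linear and preserves $\cone$. So, with $G$ from Lemma~\ref{lem:G}, the function
\[
G_*(x)=G(\sigma x)-C_1\re\sum_kw_k
\]
is admissible for any $C_1$. At $x=x(A_li,i)$ its second term is $-C_1\,i^*(\He A_l)i$, and its first term is negative when $0\ne i\in\CC p_l$. By compactness of the unit sphere we can fix $C_1$ so large that $G_*$ is negative at all these points with $i\ne0$. By continuity there is then $\delta>0$ such that
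\begin{equation}\label{robust}
G_*(x(Ai,i))<0\qquad\mbox{whenever }i\ne0\mbox{ and }\|A-A_l\|<\delta\mbox{ for some }l .
\end{equation}

\emph{The networks.} The matrix $S_l=(A_l-I)(A_l+I)^{-1}$ is a contraction. Every unitary matrix has the form $O_1DO_2$, with $O_1,O_2$ real orthogonal and $D$ unitary diagonal. By the singular value decomposition, $S_l$ is thus a product of real orthogonal matrices and diagonal contractions. Interpolating each diagonal entry by (\ref{allpass}) gives a matrix in $M(\stabS)$ of norm at most $1$ with the value $S_l$ at $s=\jj$. Multiply it by $2s/(s+1)^2$, which equals $1$ at $\pm\jj$ and has modulus less than $1$ elsewhere in $\HH$. Call the result $\hat S_l$, and put
\[
Z_l^0=(I+\hat S_l)(I-\hat S_l)^{-1}.
\]
Since $I-S_l=2(A_l+I)^{-1}$ is invertible, $Z_l^0\in M(\stabS)$. Moreover $Z_l^0(\jj)=A_l$, and $\He Z_l^0(s)\succ0$ for all $s\in\HH$ other than $\pm\jj$.

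Choose an open neighbourhood $\Omega$ of $\jj$ in $\HH$ on which $\|Z_l^0(s)-A_l\|<\delta/2$ for all $l$. Outside $\Omega$ and its complex conjugate we have $\He Z_l^0(s)\succeq\delta'I$ for some $\delta'>0$. Fix $\eps$ with $0<\eps<\min\{\delta/4,\delta'/2,1/2\}$, and set
\[
Z_l=Z_l^0-\eps I .
\]
These networks are active, since $\re p_l^*Z_l(\jj)p_l=-n\eps$.

\emph{Safety.} A module within $\eps$ of $Z_l$ is within $2\eps$ of $Z_l^0$. For the set of all such modules the hypothesis of Lemma~\ref{lem:cert} is met as follows. On $\Omega$ take $G_s=G_*$ and use (\ref{robust}). On the conjugate of $\Omega$ take $G_s(x)=G_*(\overline x)$. Elsewhere take $G_s=-\re\sum_kw_k$. So the family is safe with tolerance $\eps$.

\emph{Absence of multipliers.} Let $M=\diag(m_k)$ satisfy $\He(M(A_l-\eps I))\succeq0$ for all $l$. Since $\mu_1+\mu_2+\mu_3=0$,
\[
0\le\re\sum_lp_l^*M(A_l-\eps I)p_l=-3\eps\re\tr M .
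\]
At the port $k=(\tau,r)$ the diagonal entries of the three matrices $A_l-\eps I$ are
\[
d,\qquad d+2\jj\sigma_k\tau/n,\qquad d-2\jj\sigma_k\tau/n,\qquad\mbox{where }d=1-1/n-\eps>0 .
\]
The product of each with $m_k$ has nonnegative real part. The first gives $\re m_k\ge0$ for every $k$, so the trace inequality forces $\re m_k=0$. The other two then give $\im m_k=0$. Hence $M=0$. The last assertion of the theorem follows from (\ref{congr}).
\end{proof}

\section{Conclusion}\label{sec:conc}
For reciprocal networks, the freedom to repeat port connections without a stability analysis characterizes passivity. A safe reciprocal family is strictly passive after a conversion at each port, and the networks reveal this through connections among themselves alone. For non-reciprocal networks the characterization fails. Each stage of an assembly is itself an $n$-port, and this restriction can keep a family stable even when no weighted power balance does.

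We have not obtained a criterion for general non-reciprocal families, since Lemma~\ref{lem:cert} is only a sufficient condition. The number $44$ comes from a convenient choice of phases, and we have not estimated the tolerance of the example. We do not know the least number of ports for which the converse fails, nor whether Theorem~\ref{thm:recip} remains true when reversal of leads is forbidden.

\end{document}
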